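\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\prunez}{PRUNE$_0$}
\newcommand{\prunep}{PRUNE$^+$}
\newcommand{\el}{\mathrm{el}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\edge}[1]{\xrightarrow{\;#1\;}}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newenvironment{proof}{\begin{quotation}\noindent PROOF:}{
$\square$\end{quotation}}

\begin{document}

\title{A shortest-lasso correctness proof\\ for the tree-style LTL tableau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reynolds' tree-style tableau decides satisfiability in linear time temporal
logic (LTL). Its rules are simple, but showing that its PRUNE rules preserve
completeness has required either an analysis of an infinite backtracking walk
or a minimisation over infinite pre-models. We give a simpler proof. In a finite
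graph of labels, take a shortest walk to a cycle that fulfils its eventualities,
and then a shortest such cycle. Neither PRUNE rule can apply along this lasso.
We include full proofs of termination and soundness, and cover all twenty-five
rules and every order of decomposition. As in Reynolds' conference version,
$\neg G\alpha$ is counted as an eventuality, which is necessary for soundness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Deciding whether a formula of propositional linear time temporal logic, LTL, has
a model is a basic task in the analysis of specifications. Reynolds
\cite{Rey16a,Rey16b} gave a tableau for this task which is an ordinary tree of
sets of formulas, with each branch accepted or rejected on its own. It underlies
the satisfiability checkers Leviathan \cite{BGMR16} and BLACK \cite{GGMV24}.
A LOOP rule accepts a branch that has closed a cycle and fulfilled its
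eventualities on the way. Two PRUNE rules reject a branch that has repeated
itself without progress.

The main theorem of \cite{Rey16a} is that the construction terminates and that,
whatever choices are made in it, the finished tableau is successful exactly when
the formula is satisfiable. The hard part is completeness. A pruned node may
have a satisfiable label, so we have to find a branch which escapes pruning.

This paper gives a self-contained proof of the whole theorem, with a new and
short argument for completeness. We follow a shortest lasso in a finite graph of
labels. If a PRUNE rule applied along it, then deleting the offending interval
would give a shorter lasso. This works because of one observation: a cycle which
fulfils the eventualities of one of its labels fulfils those of all its labels.
We use the rules of \cite{Rey16a}, with one correction to the list of
eventualities that was already made in \cite{Rey16b}.

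Section~\ref{sec:other} reviews the earlier proofs.
Sections~\ref{sec:synsem}--\ref{sec:rules} recall the logic and the tableau, and
Section~\ref{sec:motiv} motivates the argument. Termination and soundness are
proved in Section~\ref{sec:sound} and completeness in
Section~\ref{sec:complete}. We compare the proofs in Section~\ref{sec:compare}
and conclude in Section~\ref{sec:concl}.

\section{Context and Short Summary of Other Proofs}
\label{sec:other}

\subsection{Backtracking}

Reynolds \cite{Rey16a,Rey16b} lets an arbitrary model steer a walk down the
tableau, fulfilling eventualities as soon as it can. At a pruned leaf the walk
jumps up to an ancestor with the same label and carries on along the model.
An analysis of the jumps that recur infinitely often shows that the walk must
reach a tick. We keep his way of letting a model choose between children.

\subsection{Greedy pre-models}

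The simplest earlier proof that we know, and the closest to ours, is due to
Geatti, Gigante, Montanari and Reynolds \cite{GGMR18,GGMR21}. It has been reused
for other logics, for example in \cite{GGL23}. It works with \emph{pre-models},
infinite sequences of sets of formulas, and orders them by the delays with which
they fulfil eventualities. One proves that a minimal, or \emph{greedy},
pre-model exists, and that deleting an interval rejected by PRUNE would give a
smaller one. The plan of following an extremal object and deleting the pruned
interval is theirs. We use a finite object and measure only its length.

\subsection{Lassos, and what is new here}

Graphs of formula sets and their fulfilling cycles are classical
\cite{Wol85,LP85}. So is cutting out a stretch between repeated states, which
gives the small model theorem of \cite{SC85} and the completeness of bounded
model checking in \cite{BHJLS06}. However, Reynolds remarks in
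\cite[Section~6]{Rey16b} that taking a shortest lasso model does not seem to
yield a simpler completeness proof for his tableau. Our contribution is to show
that an argument of this kind does work, when the lasso is minimised in a
suitable graph of labels instead of among models.

\section{Syntax and Semantics}
\label{sec:synsem}

Formulas are built from a countable set $AP$ of atoms and the constants
$\top,\bot$ using $\neg$, $\wedge$, $\vee$, $\rightarrow$, $\leftrightarrow$,
$X$, $F$, $G$ and $U$. As in \cite{Rey16a}, these are all symbols in their own
right. The length $|\alpha|$ is the number of symbols in $\alpha$, ignoring
brackets.

A structure $(S,R,g)$ has a finite set $S$ of states, a relation
$R\subseteq S\times S$ giving each state a successor, and a set
$g(s)\subseteq AP$ for each state. A \emph{fullpath} is an infinite $R$-path
$\sigma=\langle\sigma_0,\sigma_1,\ldots\rangle$, and $\sigma_{\geq i}$ is its
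suffix from position $i$. We regard a fullpath as carrying its structure with
it. The constants and Boolean connectives have their classical meaning, and
\begin{center}
\begin{tabular}{lll}
$\sigma\models p$ & iff & $p\in g(\sigma_0)$;\\
$\sigma\models X\alpha$ & iff & $\sigma_{\geq 1}\models\alpha$;\\
$\sigma\models F\alpha$ & iff & $\sigma_{\geq j}\models\alpha$ for some
  $j\geq 0$;\\
$\sigma\models G\alpha$ & iff & $\sigma_{\geq j}\models\alpha$ for all
  $j\geq 0$;\\
$\sigma\models\alpha U\beta$ & iff & for some $j\geq 0$,
  $\sigma_{\geq j}\models\beta$ and $\sigma_{\geq l}\models\alpha$ for all
  $l<j$.
\end{tabular}
\end{center}
A set of formulas is true of $\sigma$ if all its members are. A formula is
\emph{satisfiable} if it is true of some fullpath. From now on $\phi$ is a fixed
formula.

\section{General Idea of the Tableau}
\label{sec:tab}

A tableau for $\phi$ is a finite tree, grown from a root labelled $\{\phi\}$ by
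applying rules to unmarked leaves. Each node $x$ has a set $\Gamma(x)$ of
formulas as its label. A rule either gives a leaf children or marks it with a
tick or a cross. The tableau is \emph{successful} if some leaf is ticked,
\emph{failed} if every leaf is crossed, and \emph{finished} in either case.
We write $u<v$ when $u$ is a proper ancestor of $v$, and $(u,v]$ for the set of
nodes $y$ with $u<y\leq v$.

Formulas of the forms $p$, $\neg p$, $X\alpha$ and $\neg X\alpha$ are
\emph{elementary}. A label, or its node, is \emph{poised} if it is non-empty,
has only elementary members, and contains no pair $\alpha,\neg\alpha$. For a set
$\Delta$, let $\el(\Delta)$ be the set of its elementary members and put
\[
\nx(\Delta)=\{\alpha\mid X\alpha\in\Delta\}\cup
\{\neg\alpha\mid\neg X\alpha\in\Delta\}.
\]

Each non-elementary formula $\gamma$ has zero, one or two \emph{alternatives},
listed in order in Figure~\ref{fig:alt}. Two facts can be read off the figure.
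First, $\gamma$ is true of $\sigma$ iff one of its alternatives is. Second,
every member of an alternative is shorter than $\gamma$, except for $X\gamma$ in
the six temporal rows.

\begin{figure}[ht]
\centering
\begin{tabular}[t]{|l|ll|}
\hline
Boolean $\gamma$ & first & second\\
\hline
$\bot$, $\neg\top$ & (none) & \\
$\top$, $\neg\bot$ & $\emptyset$ & \\
$\neg\neg\alpha$ & $\{\alpha\}$ & \\
$\alpha\wedge\beta$ & $\{\alpha,\beta\}$ & \\
$\neg(\alpha\wedge\beta)$ & $\{\neg\alpha\}$ & $\{\neg\beta\}$\\
$\alpha\vee\beta$ & $\{\alpha\}$ & $\{\beta\}$\\
$\neg(\alpha\vee\beta)$ & $\{\neg\alpha,\neg\beta\}$ & \\
$\alpha\rightarrow\beta$ & $\{\neg\alpha\}$ & $\{\beta\}$\\
$\neg(\alpha\rightarrow\beta)$ & $\{\alpha,\neg\beta\}$ & \\
$\alpha\leftrightarrow\beta$ & $\{\alpha,\beta\}$ &
  $\{\neg\alpha,\neg\beta\}$\\
$\neg(\alpha\leftrightarrow\beta)$ & $\{\alpha,\neg\beta\}$ &
  $\{\neg\alpha,\beta\}$\\
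\hline
\end{tabular}
\quad
\begin{tabular}[t]{|l|ll|}
\hline
temporal $\gamma$ & first & second\\
\hline
$\alpha U\beta$ & $\{\beta\}$ & $\{\alpha,X\gamma\}$\\
$F\beta$ & $\{\beta\}$ & $\{X\gamma\}$\\
$\neg G\alpha$ & $\{\neg\alpha\}$ & $\{X\gamma\}$\\
\hline
$\neg(\alpha U\beta)$ & $\{\neg\alpha,\neg\beta\}$ & $\{\neg\beta,X\gamma\}$\\
$\neg F\beta$ & $\{\neg\beta,X\gamma\}$ & \\
$G\alpha$ & $\{\alpha,X\gamma\}$ & \\
\hline
\end{tabular}
\caption{The alternatives of a non-elementary formula $\gamma$}
\label{fig:alt}
\end{figure}

An \emph{eventuality} is a formula $e$ of the form $\alpha U\beta$, $F\beta$ or
$\neg G\alpha$. Its \emph{goal} is the sole member of its first alternative.
If $e$ is true of $\sigma$ then its goal is true of some $\sigma_{\geq j}$.
We call $Xe$ an \emph{$X$-eventuality}, and say that it is \emph{fulfilled in}
$(u,v]$ if the goal of $e$ belongs to the label of a node in $(u,v]$.

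\section{Rules}
\label{sec:rules}

There are twenty-one \emph{static} rules. Nineteen of them, one for each form in
Figure~\ref{fig:alt}, can be stated together. Any applicable static rule may be
chosen at any unmarked leaf $x$.

\begin{description}
\item[{[Decomposition]:}] Choose a non-elementary $\gamma\in\Gamma(x)$. For each
alternative $A$ of $\gamma$, give $x$ a child labelled
$(\Gamma(x)\setminus\{\gamma\})\cup A$. If there is no alternative, cross $x$.
\item[{[CONTRADICTION]:}] Cross $x$ if $\Gamma(x)$ contains a pair
$\alpha,\neg\alpha$.
\item[{[EMPTY]:}] Tick $x$ if $\Gamma(x)=\emptyset$.
\end{description}

Some static rule applies exactly when $x$ is not poised. At a poised leaf $x$ we
use the first applicable rule of the following four.

\begin{description}
\item[{[LOOP]:}] Tick $x$ if there is a poised $u<x$ with
$\Gamma(u)\supseteq\Gamma(x)$ such that every $X$-eventuality in $\Gamma(u)$ is
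fulfilled in $(u,x]$.
\item[{[PRUNE]:}] Cross $x$ if there are $u<v<x$, all with the same label, such
that every $X$-eventuality of that label which is fulfilled in $(v,x]$ is also
fulfilled in $(u,v]$.
\item[{[\prunez]:}] Cross $x$ if there is $v<x$ with the same label, this label
contains an $X$-eventuality, and none of its $X$-eventualities is fulfilled in
$(v,x]$.
\item[{[TRANSITION]:}] Give $x$ one child, labelled $\nx(\Gamma(x))$.
\end{description}

\section{Comments and Motivation}
\label{sec:motiv}

The report \cite{Rey16a} omits $X\neg G\alpha$ from the $X$-eventualities, while
\cite{Rey16b} includes it. It is needed. Otherwise LOOP would accept the
unsatisfiable formula $G(p\wedge q)\wedge\neg Gp$ on the second occurrence of
the label $\{p,q,XG(p\wedge q),X\neg Gp\}$. Our proofs of termination and
completeness hold word for word under either convention.

To see the idea for completeness, picture a lasso of labels: a stem, followed by
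a cycle which fulfils its eventualities. The cycle may have to visit one label
several times, making different excursions for different eventualities. But in a
shortest cycle, each excursion fulfils something that the rest of the cycle does
not. The PRUNE rules reject only excursions which lack this property.

Two points need care. First, a pruning rule might compare a node of the stem
with a node of the cycle. We exclude this by entering the cycle as early as
possible, which we may do because a cycle can be started at any of its labels
(Lemma~\ref{lem:one}). Second, a tableau may decompose equal labels in different
orders, so a shortened branch need not be a branch. We therefore build the lasso
from steps which are available in every order (Lemma~\ref{lem:order}).

\section{Proof of Correctness: Termination and Soundness}
\label{sec:sound}

\begin{theorem}[Reynolds]
\label{thm:main}
For the rules of Section~\ref{sec:rules}, with or without \prunez, every
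construction of a tableau for $\phi$ reaches a finished tableau after finitely
many steps. Any finished tableau for $\phi$ is successful iff $\phi$ is
satisfiable.
\end{theorem}

The theorem is the conjunction of Lemmas~\ref{lem:term}, \ref{lem:sound}
and~\ref{lem:complete}. The arguments in this section are the standard ones
\cite{Rey16a,GGMR18}, arranged to treat all connectives together.

The finite set
\[
\cl(\phi)=\{\psi,\neg\psi,X\psi,X\neg\psi\mid
\psi\mbox{ is a subformula of }\phi\}
\]
is closed under alternatives and under $\nx$, so it includes every label.

\begin{lemma}[Termination]
\label{lem:term}
Every sequence of rule applications is finite, and a tableau to which no rule
applies is finished.
\end{lemma}

\begin{proof}
The second claim holds because some rule applies at every unmarked leaf. If the
first fails, K\"onig's lemma gives an infinite branch. A decomposition replaces
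one formula by at most two, each shorter or elementary, so it decreases the sum
of $3^{|\gamma|}$ over the non-elementary members $\gamma$ of the label. Hence
the branch uses TRANSITION infinitely often, and does so at nodes
$u_0<u_1<\cdots$ with a common label. The set of $X$-eventualities of this label
fulfilled in $(u_0,u_i]$ can only grow with $i$, so for some $i\geq 1$ it is the
same for $i$ and $i+1$. Then PRUNE applies to $u_0<u_i<u_{i+1}$, and TRANSITION
was not allowed at $u_{i+1}$.
\end{proof}

Call a downward path \emph{static} if all its steps are decompositions. A single
node counts as such a path. Along a static path, a formula leaves the label only
by being decomposed. This gives the following fact.
\begin{itemize}
\item[(S)] Suppose a static path ends at a node $y$ whose label is poised or
empty, and $\Delta$ is the union of the labels on the path. Then
$\Gamma(y)=\el(\Delta)$, and each non-elementary member of $\Delta$ is
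decomposed somewhere on the path.
\end{itemize}

\begin{lemma}[Soundness]
\label{lem:sound}
If $\phi$ has a successful tableau then $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
Cut a ticked branch at its TRANSITION steps into static paths. Let their last
nodes be $x_0,\ldots,x_b$ and the unions of their labels be
$\Delta_0,\ldots,\Delta_b$. If the tick is by EMPTY, put $\Delta_i=\emptyset$
for $i>b$. If it is by LOOP, the ancestor used is some $x_a$ with $a<b$, and we
continue the sequence by repeating $\Delta_{a+1},\ldots,\Delta_b$ for ever.
For all $i$:
\begin{enumerate}
\item each non-elementary member of $\Delta_i$ has an alternative included in
$\Delta_i$;
\item $\nx(\Delta_i)\subseteq\Delta_{i+1}$.
\end{enumerate}
These follow from (S) and the TRANSITION rule. Where the loop closes, we use
$\nx(\Delta_b)=\nx(\Gamma(x_b))\subseteq\nx(\Gamma(x_a))\subseteq\Delta_{a+1}$.
In the EMPTY case $\nx(\Delta_b)=\emptyset$.

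The sequence is ultimately periodic, so some finite structure has a fullpath
$\sigma$ with $g(\sigma_i)=\Delta_i\cap AP$ for all $i$. We show by induction on
$|\gamma|$ that $\gamma\in\Delta_i$ implies $\sigma_{\geq i}\models\gamma$.
As $\phi\in\Delta_0$, this suffices.

Atoms are immediate. If $\neg p\in\Delta_i$ then $p\notin\Delta_i$, since
$\el(\Delta_i)$ is poised or empty. For $X\alpha$ and $\neg X\alpha$ use~(2),
and for the Boolean rows of Figure~\ref{fig:alt} use~(1).

Let $\gamma$ be in a temporal row. Let $j\geq i$ be least such that $\Delta_j$
includes an alternative of $\gamma$ without $X\gamma$, with $j=\infty$ if there
is none. By (1) and (2), $\gamma$ is passed on from each position to the next
until $j$, and $\Delta_l$ includes the alternative with $X\gamma$ whenever
$i\leq l<j$. By the induction hypothesis, the members of these alternatives
other than $X\gamma$ are true at their positions. For $\alpha U\beta$, for
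instance, we get $\alpha$ from $i$ until just before $j$, and $\beta$ at $j$ if
$j$ is finite. In each of the six rows the semantics now gives
$\sigma_{\geq i}\models\gamma$, unless $\gamma$ is an eventuality and
$j=\infty$.

In that remaining case $X\gamma\in\Delta_l$ for all $l\geq i$. So the tick is by
LOOP, and $X\gamma\in\el(\Delta_b)=\Gamma(x_b)\subseteq\Gamma(x_a)$. The LOOP
condition puts the goal of $\gamma$ in one of $\Delta_{a+1},\ldots,\Delta_b$.
These sets recur for ever, contradicting $j=\infty$.
\end{proof}

\section{Proof of Completeness}
\label{sec:complete}

If a non-elementary formula is true of $\sigma$, say that $\sigma$
\emph{prefers} the first of its alternatives which is true of $\sigma$. For a
set $\Sigma$ true of $\sigma$, let $\Sigma^\sigma$ be the set obtained from
$\Sigma$ by repeatedly adding the preferred alternatives of its non-elementary
members. Thus $\Sigma^\sigma$ is the least superset of $\Sigma$ closed under
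preferred alternatives, and it is true of $\sigma$.

\begin{lemma}
\label{lem:order}
Let $x$ be a node of a failed tableau, let $\sigma\models\Gamma(x)$, and put
$\Delta=\Gamma(x)^\sigma$. Then there is a static path from $x$ to a poised node
labelled $\el(\Delta)$, and the union of the labels on this path is $\Delta$.
\end{lemma}

\begin{proof}
Descend from $x$, taking the preferred alternative at each decomposition. The
labels met are subsets of $\Delta$, so they are true of $\sigma$ and no static
rule crosses them. The tableau is finite and all its leaves are crossed, so we
arrive at a poised node. By (S), the union of the labels met is closed under
preferred alternatives. It is therefore all of $\Delta$, and the last label is
$\el(\Delta)$.
\end{proof}

Define a finite directed graph whose vertices are the sets of elementary
formulas from $\cl(\phi)$. It has an edge
\[
\Gamma\edge{\Delta}\el(\Delta)
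\qquad\mbox{whenever $\Delta=\nx(\Gamma)^\sigma$ for some
$\sigma\models\nx(\Gamma)$.}
\]
Different edges may come from unrelated fullpaths. The \emph{initial} vertices
are the sets $\el(\{\phi\}^\sigma)$ with $\sigma\models\phi$. An edge
\emph{fulfils} an $X$-eventuality $Xe$ if its set $\Delta$ contains the goal of
$e$, and a walk fulfils $Xe$ if one of its edges does. The two alternatives of
$e$ show that $X$-eventualities persist until they are fulfilled:
\begin{itemize}
\item[(P)] If $\Gamma\edge{\Delta}\Gamma'$ and $Xe\in\Gamma$, then $e\in\Delta$,
and so either the edge fulfils $Xe$ or $Xe\in\Gamma'$.
\end{itemize}
A \emph{cycle} is a closed walk with at least one edge. It may repeat vertices
and edges. It is \emph{good} if it fulfils every $X$-eventuality in every one of
its vertices.

\begin{lemma}
\label{lem:one}
A cycle which fulfils all the $X$-eventualities of one of its vertices is good.
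\end{lemma}

\begin{proof}
If an $X$-eventuality lies in some vertex of the cycle and the cycle does not
fulfil it, then by (P) it lies in every vertex of the cycle.
\end{proof}

\begin{lemma}
\label{lem:exists}
If $\phi$ is satisfiable then a good cycle is reachable from an initial vertex.
\end{lemma}

\begin{proof}
Let $\sigma\models\phi$. Start at $V_0=\el(\{\phi\}^\sigma)$ and, for each
$j\geq 1$, go from $V_{j-1}$ to $V_j$ by the edge that $\sigma_{\geq j}$
determines. This is possible because, inductively,
$\sigma_{\geq j-1}\models V_{j-1}$. Choose $i$ such that the vertex $V_i$ recurs
infinitely often.

Let $Xe\in V_i$ be an $X$-eventuality. The goal of $e$ is true of
$\sigma_{\geq j}$ for some $j>i$. If the walk from position $i$ to $j-1$ does
not fulfil $Xe$, then by (P) the set on the edge into position $j$ contains $e$.
It then contains the goal too, as $\sigma_{\geq j}$ prefers the first
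alternative. Hence the walk from position $i$ to a late enough return to $V_i$
fulfils all the $X$-eventualities of $V_i$. By Lemma~\ref{lem:one} it is good.
\end{proof}

Suppose that $\phi$ is satisfiable. Among all walks from an initial vertex to a
vertex lying on a good cycle, choose a shortest one. Then choose a shortest good
cycle through its last vertex. Together they form our \emph{lasso}
\[
\Gamma_0\edge{\Delta_1}\cdots\edge{\Delta_a}\Gamma_a
\edge{\Delta_{a+1}}\cdots\edge{\Delta_b}\Gamma_b=\Gamma_a,
\qquad 0\leq a<b.
\]
Edge number $l$ is the one from position $l-1$ to position $l$.

\begin{lemma}
\label{lem:key}
Suppose $0\leq i<j\leq b$ and $\Gamma_i=\Gamma_j$. Then $i\geq a$. Moreover,
unless $i=a$ and $j=b$, some $X$-eventuality in $\Gamma_i$ is fulfilled by one
of the edges $i+1,\ldots,j$ and by none of the remaining edges of the cycle.
\end{lemma}

\begin{proof}
Suppose $i<a$. If $j\leq a$, we could delete edges $i+1,\ldots,j$ from the
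initial walk. If $j>a$, then $\Gamma_i$ lies on a good cycle and we could stop
the initial walk at position $i$. Both contradict the choice of $a$.

So edges $i+1,\ldots,j$ belong to the cycle. If they are not the whole of it,
deleting them leaves a shorter cycle through both $\Gamma_a$ and $\Gamma_i$.
This cycle is not good, so by Lemma~\ref{lem:one} it fails to fulfil some
$X$-eventuality in $\Gamma_i$. The original cycle fulfils it, and must do so on
a deleted edge.
\end{proof}

\begin{lemma}[Completeness]
\label{lem:complete}
If $\phi$ is satisfiable then every finished tableau for $\phi$ is successful.
\end{lemma}

\begin{proof}
Suppose that $T$ is a failed tableau for $\phi$. We follow the lasso down $T$.
Lemma~\ref{lem:order}, applied at the root, gives a poised node $x_0$ labelled
$\Gamma_0$. If $j<b$ and TRANSITION is used at $x_j$, apply
Lemma~\ref{lem:order} at its child, with a fullpath that determines edge $j+1$.
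This gives a poised node $x_{j+1}$ labelled $\Gamma_{j+1}$, and the labels in
$(x_j,x_{j+1}]$ have union $\Delta_{j+1}$. For each $x_j$ that we reach, the
poised proper ancestors are exactly $x_0,\ldots,x_{j-1}$, and being fulfilled in
$(x_i,x_j]$ is the same as being fulfilled by one of the edges $i+1,\ldots,j$.

If we reach $x_b$, then LOOP ticks it, using the ancestor $x_a$. As $T$ has no
tick, we must instead stop at some $x_j$ with $j<b$ which is crossed by a
pruning rule.

[PRUNE] Suppose the rule uses $x_h<x_i<x_j$. By Lemma~\ref{lem:key}, $h\geq a$,
so edges $h+1,\ldots,i$ belong to the cycle. The same lemma, applied to $i<j$,
gives an $X$-eventuality of the common label which is fulfilled in $(x_i,x_j]$
but not in $(x_h,x_i]$. So the rule does not apply.

[\prunez] Suppose the rule uses $x_i<x_j$. By Lemma~\ref{lem:key}, some
$X$-eventuality of the common label is fulfilled in $(x_i,x_j]$. So this rule
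does not apply either, and we have a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Comparisons with the Earlier Proofs}
\label{sec:compare}

\subsection{What has been removed}

All three proofs turn a model into a sequence of sets of formulas and follow
such sets down the tableau. Here that is done by Lemmas~\ref{lem:exists}
and~\ref{lem:order}. The saving is in the treatment of pruning.

The proof in \cite{Rey16a} has to select a highest recurring jump, follow each
eventuality through later jumps, and show that the walk never climbs back above
the node where that eventuality is fulfilled. Our path only moves down, and uses
TRANSITION at most $b$ times.

The proof in \cite{GGMR18,GGMR21} has to attach delays to every position of an
infinite sequence and order such sequences lexicographically. It needs a limit
argument to obtain a minimal one. It must then check that a deletion lowers the
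sequence in this order, taking into account the requests made before the deleted
interval. We minimise two natural numbers, the lengths of the stem and the
cycle. Minima exist at once and a deletion plainly reduces length. What remains
is Lemma~\ref{lem:one} and Lemma~\ref{lem:key}, and these also deal with
\prunez, which is absent from the system of \cite{GGMR18}. On the other hand,
the greedy method covers timed and past operators, about which we make no claim.

\subsection{A stronger pruning rule}

Lemma~\ref{lem:key} compares an excursion with the later parts of the cycle as
well as the earlier ones. So the same proof justifies a more general rule.

\begin{description}
\item[{[\prunep]:}] Suppose that $u_0<\cdots<u_m$, with $m\geq 2$, have the same
poised label. Cross $u_m$ if, for one of the intervals $(u_{l-1},u_l]$, every
$X$-eventuality of the label fulfilled there is also fulfilled in another of
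these intervals.
\end{description}

Theorem~\ref{thm:main} still holds with \prunep\ in place of PRUNE. Soundness
does not involve pruning, and termination holds because PRUNE is a special case.
For completeness, suppose the $u_l$ are among the nodes $x_j$ of
Lemma~\ref{lem:complete}. By Lemma~\ref{lem:key} their indices are all at least
$a$. No interval is the whole cycle, as $m\geq 2$. By the same lemma, each
interval fulfils an $X$-eventuality of the label which no other does, so the
rule does not apply.

For an example, take $\phi=G(XFp\wedge XFq\wedge XFr)$ and
$\Gamma=\{XFp,XFq,XFr,X\phi\}$. A branch whose poised labels are
\[
\Gamma,\quad\Gamma\cup\{p\},\quad\Gamma,\quad\Gamma\cup\{p,q\},\quad\Gamma
\]
is crossed by \prunep, while the original rules extend it.

\section{Conclusion}
\label{sec:concl}

The tree-style tableau is complete because a shortest lasso of labels contains
none of the repetitions that the PRUNE rules reject. Once the graph of labels is
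in place and has a good cycle, the only property of LTL that the argument uses
is (P): an eventuality stays pending until it is fulfilled. It would be
interesting to see whether the proofs for the timed and past extensions can be
shortened in the same way.

\end{document}
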